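\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}{H}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{A short proof of the capped $\ell_p$ approximation theorems for the
composite $\ell_0$ regularization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capped $\ell_p$ functions are continuous substitutes for the $\ell_0$ norm. For
the composite $\ell_0$ regularization problem, Li and Zhang proved that the
problem and its capped $\ell_p$ approximations have optimal solutions, that the
approximations converge, and that in two cases they are eventually exact. We
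derive all of these results from one compactness lemma, which is proved directly
from the definitions. The approximate objective is bounded below by counting
only the entries that exceed a threshold. The lemma shows that the infimum of
this lower bound tends to the optimal value of the $\ell_0$ problem, which gives
convergence. When the data fitting function takes finitely many values, the
limit is reached at a positive threshold, which gives exactness. The proof
covers every asymptotically level stable data fitting function that is bounded
below, so the convergence and exactness theorems are obtained under weaker
hypotheses than the original ones.
\end{abstract}

\noindent\textbf{Key words.} composite $\ell_0$ regularization, capped $\ell_p$
functions, asymptotically level stable functions

\section{Introduction}
In imaging and statistics one often looks for a vector that fits the data and is
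sparse after a linear transform. Let $B\in\R^{m\times n}$ be the transform and
let $\lambda>0$. Throughout, the data fitting function
$\phi:\R^n\to\bar\R:=\R\cup\{+\infty\}$ is proper, lower semicontinuous and
bounded below. With $\|y\|_0$ the number of nonzero entries of $y$, the
composite $\ell_0$ regularization problem is
\begin{equation}\label{model:l0}
\min\{\Phi(x):=\phi(x)+\lambda\|Bx\|_0 : x\in\R^n\}.
\end{equation}
Fix $p>0$. The capped $\ell_p$ approximation with parameter $\gamma>0$ is
\begin{equation}\label{model:cap}
\min\Big\{\Psi_\gamma(x):=\phi(x)+\lambda\sum_{i=1}^m
\min(\gamma|(Bx)_i|^p,1) : x\in\R^n\Big\}.
\end{equation}
The functions $\Psi_\gamma$ are lower semicontinuous and increase pointwise to
$\Phi$ as $\gamma\to+\infty$. The difficulty in comparing the two problems is a
lack of compactness: both regularizers are bounded, and $\phi$ may have
unbounded level sets.

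Following work on quadratic \cite{FW} and level bounded \cite{CJPT} data fitting
functions, Li and Zhang \cite{LZ} established a main result in three parts.
First, both problems have optimal solutions if $\phi$ is asymptotically level
stable \cite[Theorem 3.2]{LZ}. Their proof transfers this property to $\Phi$ and
$\Psi_\gamma$ and then quotes an existence theorem from \cite{AT}. Second,
problem \eqref{model:cap} approximates problem \eqref{model:l0} asymptotically
if $\phi=f\circ A$ with $f$ level bounded and $A$ linear
\cite[Theorem 4.4]{LZ}. Here they construct a compact set by singular value
estimates and apply the theory of epi-convergence. Third, the two optimal
solution sets agree for large $\gamma$ if $\phi$ is the indicator function of an
asymptotically linear set or if $\phi=\|A\cdot-b\|_0$
\cite[Theorems 6.1 and 6.7]{LZ}. Both cases use a splitting variable. The former
also uses a parametric analysis in $\lambda$, part of which is referred to
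\cite{ZL}, and the latter uses a calculus of asymptotically linear sets.

We know of no other proof of the full result, but several papers treat parts of
it under different hypotheses. Existence for $\ell_0$ problems is obtained
through asymptotic level stability in \cite{Nik} and, more recently, in
\cite{ZXQ}. Existence for least squares with a capped $\ell_1$ penalty is shown
in \cite{HJJ}. In the non-composite setting, Le Thi et al.\ \cite{LPLV} prove
that limits of solutions of the approximate problems are optimal, and that the
capped $\ell_1$ approximation is exact on compact polyhedra. Bian, Tao and Wu
\cite{BTW} prove exactness for $p=1$ when $\phi$ is convex and Lipschitz and $B$
has full row rank.

This paper proves all three parts with a single lemma. For an asymptotically
level stable $\phi$ we obtain the following.
\begin{itemize}
\item Both problems have optimal solutions (Theorem \ref{thm:exist}). This is
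\cite[Theorem 3.2]{LZ}.
\item The optimal values of \eqref{model:cap} converge to that of
\eqref{model:l0}, and cluster points of optimal solutions are optimal (Theorem
\ref{thm:asym}). This contains \cite[Theorem 4.4]{LZ}, and $\phi$ need not have
the form $f\circ A$.
\item If $\phi$ takes finitely many values, the optimal solution sets agree for
large $\gamma$ (Theorem \ref{thm:exact}). This contains both
\cite[Theorems 6.1 and 6.7]{LZ}. It also yields the explicit bound on $\gamma$
in \cite[Theorem 6.4]{LZ} without the compactness assumed there.
\end{itemize}
The only outside facts used are the Bolzano--Weierstrass theorem and its
consequence that a nonempty closed subset of $\R^n$ has a point of least norm.

The ingredients have earlier sources. Lemma \ref{lem:main} is a variant of the
closedness of linear images of asymptotically linear sets \cite{Aus,AT}. Its
proof, in which a point of least norm is moved back along an asymptotic
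direction, is a classical device; see \cite{BBGT,AT} and especially \cite{BT}.
Keeping the small entries of $Bx$ fixed while releasing the large ones is also
the idea of \cite[Lemma 4.1]{LZ}. Thresholded counts are familiar measures of
sparsity \cite{HR}, and \cite[Theorem 1(iii)]{LPLV} passes from convergence to
exactness by means of a finite set of candidate solutions. The simplification
offered here is to apply the lemma to a thresholded count. The resulting
identity \eqref{eq:key} gives convergence at once, and it gives exactness by
means of a finite set of objective values.

Section \ref{sec:als} contains the definitions and the lemma. Sections
\ref{sec:exist}, \ref{sec:asym} and \ref{sec:exact} treat existence, asymptotic
approximation and exact approximation in turn. Section \ref{sec:concl} discusses
the hypotheses.

\section{Asymptotically level stable functions and a compactness lemma}
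\label{sec:als}
This section recalls two notions from \cite{AT}, checks that they cover the data
fitting functions named above, and proves the lemma. We write
$\N_m:=\{1,\dots,m\}$. The indicator function $\iota_C$ equals $0$ on $C$ and
$+\infty$ elsewhere. A function $f$ is level bounded if $f(y)\to+\infty$ as
$\|y\|_2\to+\infty$. We say that a sequence $\{x^k\}$ \emph{escapes in the
direction} $d$ if $\|x^k\|_2\to+\infty$ and $x^k/\|x^k\|_2\to d$. The asymptotic
function of $\phi$ is
\[
\phi_\infty(d):=\inf\Big\{\liminf_{k}\frac{\phi(s^kd^k)}{s^k} :
s^k\to+\infty,\ d^k\to d\Big\}.
\]

\begin{definition}\label{def:als}
The function $\phi$ is asymptotically level stable if the following holds for
every $\rho>0$. Whenever $\{t^k\}$ is a bounded real sequence,
$\phi(x^k)\le t^k$, and $\{x^k\}$ escapes in a direction $d$ with
$\phi_\infty(d)=0$, we have $\phi(x^k-\rho d)\le t^k$ for all large $k$.

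A nonempty closed set $C\subseteq\R^n$ is asymptotically linear if, for every
$\rho>0$ and every sequence $\{x^k\}\subseteq C$ escaping in a direction $d$, we
have $x^k-\rho d\in C$ for all large $k$.
\end{definition}

Our standing hypothesis is that of the existence theorem in \cite{LZ}.

\begin{hypothesis}\label{H}
The function $\phi$ is proper, lower semicontinuous, bounded below and
asymptotically level stable.
\end{hypothesis}

The next proposition is known \cite[Propositions 2.2, 2.3 and Remark 5.3]{LZ}.
It is needed only to see that our theorems contain those of \cite{LZ}.

\begin{proposition}\label{prop:classes}
Let $A\in\R^{r\times n}$ and $b\in\R^r$. A proper function $\phi$ satisfies
H\ref{H} in each of the following cases:
\begin{itemize}
\item[(i)] $\phi=f\circ A$, where $f:\R^r\to\bar\R$ is lower semicontinuous,
level bounded and bounded below;
\item[(ii)] $\phi=\iota_C$, where $C$ is asymptotically linear;
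\item[(iii)] $\phi=\|A\cdot-b\|_0$.
\end{itemize}
\end{proposition}
\begin{proof}
These functions are lower semicontinuous and bounded below. With $\rho$, $x^k$
and $d$ as in the first part of Definition \ref{def:als}, we show that
$\phi(x^k-\rho d)\le\phi(x^k)$ for large $k$. In case (i), $\{Ax^k\}$ is
bounded, so $Ad=0$. Case (ii) is the definition of asymptotic linearity. In case
(iii), the shift changes $(Ax^k-b)_i$ only if $(Ad)_i\ne0$. Then
$|(Ax^k-b)_i|\to+\infty$, so for large $k$ this entry is already counted in
$\phi(x^k)$.
\end{proof}

A sequence on which $\phi$ is bounded may have no cluster point. The following
lemma provides a substitute.

\begin{lemma}\label{lem:main}
Let $\phi$ satisfy H\ref{H} and let $\sup_k\phi(x^k)<+\infty$. Then there are a
point $z\in\R^n$ and a subsequence along which the limits below exist in
$\bar\R$ and
\begin{equation}\label{eq:dom}
\phi(z)\le\lim_k\phi(x^k),\qquad
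|(Bz)_i|\le\lim_k|(Bx^k)_i|\quad\text{for all } i\in\N_m.
\end{equation}
\end{lemma}
\begin{proof}
Pass to a subsequence along which the $m+1$ limits exist, and set
$\Lambda:=\{i:\lim_k|(Bx^k)_i|<+\infty\}$. The set
\[
S_k:=\{x\in\R^n:\ \phi(x)\le\phi(x^k),\ (Bx)_i=(Bx^k)_i
\text{ for all } i\in\Lambda\}
\]
is closed and contains $x^k$. Let $z^k$ be a point of least norm in $S_k$. Any
cluster point $z$ of $\{z^k\}$ satisfies \eqref{eq:dom}, because $\phi$ is lower
semicontinuous and the inequalities with $i\notin\Lambda$ are trivial.

Suppose that $\{z^k\}$ has no cluster point. Then a subsequence escapes in some
direction $d$, with $\|d\|_2=1$. For $i\in\Lambda$ the sequence $\{(Bz^k)_i\}$
is bounded, so $(Bd)_i=0$. Since $\phi$ is bounded below and $\{\phi(z^k)\}$ is
bounded, $\phi_\infty(d)=0$. Definition \ref{def:als}, with $t^k=\phi(x^k)$ and
$\rho=1$, now gives $z^k-d\in S_k$ for large $k$. But
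$\langle z^k,d\rangle\to+\infty$, so for large $k$
\[
\|z^k-d\|_2^2=\|z^k\|_2^2-2\langle z^k,d\rangle+1<\|z^k\|_2^2.
\]
This contradicts the choice of $z^k$.
\end{proof}

\section{Existence of optimal solutions to problems \eqref{model:l0} and
\eqref{model:cap}}\label{sec:exist}
In this section we prove existence, together with the identity on which the next
two sections rest. For $\epsilon>0$ define
\[
\Theta_\epsilon(x):=\phi(x)+\lambda\,\#\{i\in\N_m:|(Bx)_i|>\epsilon\}.
\]
Comparing the contributions of each entry of $Bx$ shows that
\begin{equation}\label{eq:sandwich}
\Theta_\epsilon\le\Psi_\gamma\le\Phi\qquad\text{whenever }
\gamma\ge\epsilon^{-p}.
\end{equation}
All three functions are proper and no smaller than $\phi$, so their infima are
finite.

\begin{theorem}\label{thm:exist}
Let $\phi$ satisfy H\ref{H}. Then $\Phi$ and every $\Psi_\gamma$, $\gamma>0$,
attain their infima. Moreover,
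\begin{equation}\label{eq:key}
\min\Phi=\sup_{\epsilon>0}\,\inf\Theta_\epsilon.
\end{equation}
\end{theorem}
\begin{proof}
Choose $x^k$ with $\Psi_\gamma(x^k)\le\inf\Psi_\gamma+1/k$, and take $z$ and a
subsequence from Lemma \ref{lem:main}. The map $s\mapsto\min(\gamma s^p,1)$ is
continuous and nondecreasing on $[0,+\infty]$. Hence \eqref{eq:dom} gives
$\Psi_\gamma(z)\le\lim_k\Psi_\gamma(x^k)=\inf\Psi_\gamma$.

Next let $\mu$ be the right side of \eqref{eq:key}, so that $\mu\le\inf\Phi$ by
\eqref{eq:sandwich}. Choose $x^k$ with $\Theta_{1/k}(x^k)\le\mu+1/k$, and again
take $z$ and a subsequence from Lemma \ref{lem:main}. If $(Bz)_i\ne0$, then
$|(Bx^k)_i|>1/k$ for all large $k$ in the subsequence. For large $k$ in the
subsequence we therefore have
\[
\phi(x^k)+\lambda\|Bz\|_0\le\Theta_{1/k}(x^k)\le\mu+1/k.
\]
In the limit, $\Phi(z)\le\mu\le\inf\Phi$. Thus $z$ minimizes $\Phi$ and
\eqref{eq:key} holds.
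\end{proof}

\section{Asymptotic approximation to problem \eqref{model:l0}}\label{sec:asym}
We now let $\gamma$ tend to infinity. By Proposition \ref{prop:classes}(i), the
next theorem contains \cite[Theorem 4.4]{LZ}.

\begin{theorem}\label{thm:asym}
Let $\phi$ satisfy H\ref{H} and let $0<\gamma^k\to+\infty$. Then:
\begin{itemize}
\item[(i)] $\min\Psi_{\gamma^k}\to\min\Phi$.
\item[(ii)] If $x^k\in\arg\min\Psi_{\gamma^k}$, every cluster point of $\{x^k\}$
minimizes $\Phi$. Equivalently,
$\limsup_k(\arg\min\Psi_{\gamma^k})\subseteq\arg\min\Phi$.
\end{itemize}
\end{theorem}
\begin{proof}
For each $\epsilon>0$, \eqref{eq:sandwich} gives
$\inf\Theta_\epsilon\le\min\Psi_{\gamma^k}\le\min\Phi$ for large $k$. So Item
(i) follows from \eqref{eq:key}.

For Item (ii), let $\bar x$ be a cluster point and fix $\gamma>0$. For large $k$
we have $\Psi_\gamma(x^k)\le\Psi_{\gamma^k}(x^k)\le\min\Phi$. Lower
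semicontinuity gives $\Psi_\gamma(\bar x)\le\min\Phi$, and letting
$\gamma\to+\infty$ gives $\Phi(\bar x)\le\min\Phi$.
\end{proof}

\section{Exact approximation to problem \eqref{model:l0}}\label{sec:exact}
The functions $\iota_C$ and $\|A\cdot-b\|_0$ of Proposition \ref{prop:classes}
both satisfy H\ref{H} and take finitely many values. The next theorem uses
nothing else about them, so it contains \cite[Theorems 6.1 and 6.7]{LZ}.

\begin{theorem}\label{thm:exact}
Let $\phi$ satisfy H\ref{H} and take finitely many values. Then
$\inf\Theta_\epsilon=\min\Phi$ for some $\epsilon>0$. For any such $\epsilon$
and all $\gamma\ge\epsilon^{-p}$,
\[
\min\Psi_\gamma=\min\Phi\qquad\text{and}\qquad
\arg\min\Psi_\gamma=\arg\min\Phi.
\]
\end{theorem}
\begin{proof}
All the functions $\Theta_\epsilon$ take their values in the finite set
$\phi(\R^n)+\{0,\lambda,\dots,m\lambda\}$. Their infima lie in the same set, so
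the supremum in \eqref{eq:key} is attained. If it is attained at $\epsilon$ and
$\gamma\ge\epsilon^{-p}$, then
\[
\min\Phi\le\Theta_\epsilon(x)\le\Psi_\gamma(x)\le\Phi(x)
\qquad\text{for all } x\in\R^n.
\]
Hence $\min\Psi_\gamma=\min\Phi$, and every minimizer of $\Phi$ minimizes
$\Psi_\gamma$. Conversely, if $x$ minimizes $\Psi_\gamma$, then
$\Theta_\epsilon(x)=\Psi_\gamma(x)=\min\Phi<+\infty$. An entry with
$0<|(Bx)_i|\le\epsilon$ would force $\Theta_\epsilon(x)<\Psi_\gamma(x)$, so
there is no such entry. Therefore $\Phi(x)=\Theta_\epsilon(x)=\min\Phi$.
\end{proof}

For an indicator function the admissible thresholds can be read off directly.
When $C$ is compact, the following statement is \cite[Theorem 6.4]{LZ}.

\begin{corollary}\label{cor:tau}
Let $\phi=\iota_C$ with $C$ asymptotically linear, and suppose that
$k^*:=\min_{x\in C}\|Bx\|_0\ge1$. Let $g(x)$ be the $k^*$-th largest of the
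numbers $|(Bx)_1|,\dots,|(Bx)_m|$, and set $\tau:=\inf_Cg$. Then $\tau>0$, and
$\arg\min\Psi_\gamma=\arg\min\Phi$ for all $\gamma>\tau^{-p}$.
\end{corollary}
\begin{proof}
Since $\min\Phi=\lambda k^*$, the equality $\inf\Theta_\epsilon=\min\Phi$ holds
exactly when $g>\epsilon$ on $C$. By Theorem \ref{thm:exact} it holds for some
$\epsilon>0$, so $\tau>0$. If $\gamma>\tau^{-p}$, it holds for
$\epsilon:=\gamma^{-1/p}<\tau$, and Theorem \ref{thm:exact} applies.
\end{proof}

\section{Conclusions and extensions}\label{sec:concl}
Existence, asymptotic approximation and exact approximation all follow from
Lemma \ref{lem:main} and the inequalities \eqref{eq:sandwich}. Two examples show
the role of the hypotheses. Asymptotic level stability cannot be omitted: for
$\phi=\iota_C$ with $C=\{x\in\R^2:x_1x_2=1\}$ and $B=[1\ \ 0]$, we have
$\min\Phi=\lambda$, whereas every $\Psi_\gamma$ has the unattained infimum $0$.
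Nor can the finiteness assumption be omitted from Theorem \ref{thm:exact}: for
$\phi(x)=(x-1)^2$, $B=1$ and $\lambda=p=2$, the only minimizer of $\Phi$ is $0$,
whereas $\Psi_\gamma'(0)=-2$ for every $\gamma$.

The particular form of the cap plays no role. Let $h:[0,+\infty]\to[0,1]$ be
continuous and nondecreasing, vanish only at $0$, and equal $1$ on
$[1,+\infty]$. All statements and proofs in Sections
\ref{sec:exist}--\ref{sec:exact} remain valid when $\min(\gamma s^p,1)$ is
replaced by $h(\gamma s^p)$.

\end{document}
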